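# Sharp two-sided estimates for the error probability of optimal weighted voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error probability of the optimal weighted vote of independent channels is studied. A two-sided estimate is obtained in which the number of channels is replaced by an effective number $s$. Its lower side is attained for every odd $s$ and its upper side for every even $s$. The ratio of the two sides is bounded in terms of the best channel alone. For each fixed number of channels, the best possible coefficients in both halves of the Zuev–Ivanov estimate are also found. A numerical example is given.

## 1. Introduction

The probabilistic study of voting goes back to Condorcet [1]. Von Neumann [2] brought it into reliability theory, and the optimal rule for independent voters of unequal quality has long been known [3, 4]. If voter $i$ is right with probability $p_i$, he should receive the weight $w_i=\frac12\ln\frac{p_i}{1-p_i}$. The error probability $P_{\rm err}$ of this rule is a sum over the vertices of the $n$-cube, and the problem is to estimate it by a tractable expression.

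For $\frac12<m\le p_i\le M<1$, Zuev and Ivanov [5, Theorem 8] (see also Zuev [6]) give the estimate

$$\frac{1-M}{M}\binom{n}{[n/2]}\prod_{i=1}^n\sqrt{p_i(1-p_i)}\le P_{\rm err}\le\frac{m}{2m-1}\binom{n}{[n/2]}\prod_{i=1}^n\sqrt{p_i(1-p_i)}. \tag{1}$$

Estimates free of $m$ and $M$ were developed by Berend and Kontorovich [7], Gao, Lu and Zhou [8], and Manino, Tran-Thanh and Jennings [9]. The strongest version known to us is that of Kontorovich and Avital [10]:

$$\tfrac12Be^{-|\mathbf w|}\le P_{\rm err}\le\tfrac12B,\qquad B=\prod_{i=1}^n2\sqrt{p_i(1-p_i)},\quad|\mathbf w|^2=\sum_{i=1}^nw_i^2. \tag{2}$$

For identical voters, Skórski [11] determined the order of $P_{\rm err}$ with optimal constants. The estimates of total variation in [12, 13] give $1-2P_{\rm err}$ up to a constant factor, which does not determine the order of a small $P_{\rm err}$.

Both (1) and (2) can be very wide. The ratio of the sides of (1) tends to infinity when a single $p_i$ approaches $\frac12$, and that of (2) typically grows as $e^{c\sqrt n}$. Our main results are the following.

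* Theorem 3 needs no assumption on $m$ and improves both sides of (2). Each side is attained for infinitely many systems at every $M$. With $M=\max p_i$, the ratio of the sides is at most $2/(\pi\sqrt{M(1-M)})$, whatever the number and quality of the other voters.
* Theorem 5 gives the best possible lower coefficient in (1) for every $n$ and $M$, and the best possible upper coefficient for every $n$ and $m$. The extremal voters are not always identical.

Several of our tools are borrowed. The upper estimate uses Hölder's inequality as Haagerup [14] did for the Khintchine inequality. The lower estimate uses the Graham–Vaaler minorant [15, 16]. Its closest precedent is [17, Lemma A.1], where a majorant of $|x|$ gives a sharp inequality for random signed sums with bounded coefficients, with equality for an odd number of unit coefficients. The first absolute moment treated in [14, 17] corresponds to the limit $M\to\frac12$ of our problem, and we claim no novelty for that limit. Theorem 5 uses Harper's theorem [18] and Katona's cycle method [19]. It is related to the inequalities of Erdős [20] and of Dzindzalieta, Juškevičius and Šileikis [21], which treat one interval or one tail at a time.

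Section 2 describes the model. In Section 3 the error probability of the majority rule is extended to a fractional number of channels. Section 4 compares general weighted voting with this extension. Section 5 solves the extremal problems for a given number of channels, and Section 6 contains an example.

## 2. The multichannel system

A symbol $z\in\{-1,1\}$ is sent through $n$ channels, and $\mathbf y\in\{-1,1\}^n$ is received. As in [5], we assume that

1. the two values of $z$ are equally probable;
2. $\Pr\{y_i=z\mid z\}=p_i$ for both values of $z$, where $\frac12\le p_i<1$;
3. the outputs are independent given $z$.

Put $\omega(p)=\frac12\ln\frac p{1-p}$, so that

$$\cosh\omega(p)=\frac1{2\sqrt{p(1-p)}},\qquad\tanh\omega(p)=2p-1.$$

The optimal rule is $\operatorname{sign}(\mathbf w,\mathbf y)$ with $w_i=\omega(p_i)$, ties being broken arbitrarily. From now on $E$ and unconditional $\Pr$ refer to the *uniform* distribution of $\mathbf y$. The following reduction is known; see, for example, [10, Section 4.4].

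**Lemma 1.** *We have $P_{\rm err}=\frac12B\,R(\mathbf w)$, where*

$$R(\mathbf w)=Ee^{-|(\mathbf w,\mathbf y)|}=\frac1\pi\int_{-\infty}^{\infty}\prod_{i=1}^n\cos(w_it)\,\frac{dt}{1+t^2}. \tag{3}$$

**Proof.** We have $\Pr\{\mathbf y\mid z\}=2^{-n}Be^{z(\mathbf w,\mathbf y)}$ and $P_{\rm err}=\frac12\sum_{\mathbf y}\min_z\Pr\{\mathbf y\mid z\}$. The integral form follows from $e^{-|x|}=\frac1\pi\int\cos(xt)(1+t^2)^{-1}dt$. □

So it suffices to estimate $R(\mathbf w)$.

## 3. The majority rule with a fractional number of channels

For $s>0$ and $w>0$ define

$$\gamma(s)=\frac2\pi\int_0^{\pi/2}\cos^st\,dt=\frac{\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2+1)},$$

$$J(s,w)=\int_0^1\frac{\cosh w\;du}{\sqrt{\cosh^2w-u^{2/s}}},\qquad\Lambda(s,w)=\gamma(s)J(s,w). \tag{4}$$

The function $\gamma$ is log-convex, and $\gamma(s)\sim\sqrt{2/(\pi s)}$ as $s\to\infty$. Also $\gamma(2k)=2^{-n}\binom n{[n/2]}$ for both $n=2k-1$ and $n=2k$. The integrand in (4) shows that

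* (a) $J$ increases in $s$ and tends to $\coth w$ as $s\to\infty$;
* (b) $J$ decreases in $w$, while $J\tanh w$ increases in $w$.

The next theorem shows that $\Lambda$ interpolates the error probability of the majority rule. For even $s$ this is a form of the classical beta integral for the binomial tail.

**Theorem 1.** *For all $s,w>0$,*

$$\Lambda(s,w)=\frac1\pi\int_{-\infty}^\infty\frac{|\cos wt|^s}{1+t^2}\,dt=\frac2\pi\int_0^{\pi/2}\frac{\sinh w\cosh w}{\sinh^2w+\sin^2t}\cos^st\,dt, \tag{5}$$

$$\frac{\partial\Lambda}{\partial w}=s\Lambda\tanh w-s\gamma(s). \tag{6}$$

*For $n$ equal weights $w$, the value of $R$ is $\Lambda(n,w)$ if $n$ is even, and $\Lambda(n+1,w)/\cosh w$ if $n$ is odd.*

**Proof.** Let $h(w)$ be the middle expression in (5). Take $wt$ as a new variable and use

$$\sum_{j\in\mathbb Z}\frac w{w^2+(t+\pi j)^2}=\operatorname{Re}\coth(w+it)=\frac{\sinh w\cosh w}{\sinh^2w+\sin^2t}.$$

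This gives the second equality in (5). Since $\operatorname{Im}\coth(w+it)$ is odd in $t$, it also gives

$$h(w)=\frac1\pi\int_{-\pi/2}^{\pi/2}\coth(w+it)\cos^st\,dt.$$

Differentiating and integrating by parts, we obtain

$$h'(w)=\frac s\pi\int_{-\pi/2}^{\pi/2}(-i\tan t)\coth(w+it)\cos^st\,dt.$$

By the addition formula,

$$-i\tan t\,\coth(w+it)=\tanh w\,\coth(w+it)-1-i\tanh w\tan t.$$

The last term is odd in $t$, so $h'=sh\tanh w-s\gamma(s)$. Equivalently, $(h\cosh^{-s}w)'=-s\gamma(s)\cosh^{-s}w$. As $h$ is bounded,

$$h(w)=s\gamma(s)\int_w^\infty\Big(\frac{\cosh w}{\cosh x}\Big)^sdx.$$

The substitution $u=(\cosh w/\cosh x)^s$ turns this into (4). Thus (5) and (6) hold.

For even $n$ the last assertion follows from (3) and (5). For odd $n$ the sum $j=y_1+\dots+y_n$ is a nonzero integer, so

$$\tfrac12\big(e^{-w|j+1|}+e^{-w|j-1|}\big)=e^{-w|j|}\cosh w.$$

Hence one more channel multiplies $R$ by $\cosh w$. □

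By (5), $\Lambda$ decreases in $s$, satisfies $0<\Lambda<1$, and tends to $1$ as $w\to0$. We next compare majority systems with the same norm $\sigma$ of the weight vector. As $\sigma\to0$, the statement reduces to a monotonicity lemma of Haagerup [14].

**Theorem 2.** *For every $\sigma>0$, the function $s\mapsto\Lambda(s,\sigma/\sqrt s)$ is nonincreasing.*

**Proof.** Let $s_1<s_2$. For $j=1,2$ put

$$x_j=\sigma/\sqrt{s_j},\qquad h_j=\Lambda(s_j,x_j),\qquad u_j=\sqrt{s_j}\tanh x_j,\qquad c_j=\sqrt{s_j}\,\gamma(s_j),$$

and regard $\sigma$ as the variable. By (6), $h_j'=u_jh_j-c_j$. Therefore $F=(h_1-h_2)\cosh^{-s_1}x_1$ satisfies

$$F'=\Big[c_2-c_1-\Big(1-\frac{u_1}{u_2}\Big)u_2h_2\Big]\cosh^{-s_1}x_1.$$

We have $\sigma u_j'/u_j=2x_j/\sinh2x_j$ and $x_1>x_2$. So $u_1/u_2$ decreases from its limit $1$ at $\sigma=0$. By (b), $u_2h_2$ is positive and increasing. Thus the bracket decreases, and $F'$ cannot take a negative value and later a positive one. Since $F\to0$ both as $\sigma\to0$ and as $\sigma\to\infty$, it follows that $F\ge0$. □

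## 4. General weighted voting

Let $\frac12\le p_i\le M<1$, with not all $p_i$ equal to $\frac12$, and put $W=\omega(M)$. We call

$$s=\frac{|\mathbf w|^2}{W^2}=\sum_{i=1}^n\left(\frac{\ln(p_i/(1-p_i))}{\ln(M/(1-M))}\right)^2$$

the *effective number of channels*. Always $s\le n$, and $s\ge1$ if $M=\max p_i$.

**Theorem 3.** *The error probability of the optimal rule satisfies*

$$\frac B2\cdot\frac{\Lambda(s+1,W)}{\cosh W}\le P_{\rm err}\le\frac B2\,\Lambda(s,W). \tag{7}$$

*If every $p_i$ equals $M$ or $\frac12$, then equality holds on the left when $s$ is odd and on the right when $s$ is even.*

The proof uses a result of Graham and Vaaler [15], stated in [16, (1.4) and (1.6)], where one should take $\lambda=2W$ and $z=x/2$. For all $W>0$ and all real $x$,

$$e^{-W|x|}\ge L(x):=\frac{4\cos^2(\pi x/2)}{\pi^2}\sum_{j\ \rm odd}e^{-W|j|}\left(\frac1{(x-j)^2}-\frac{W\operatorname{sign}j}{x-j}\right). \tag{8}$$

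The sum is over all odd integers, and $L$ is extended to them by continuity. The Fourier transform of $L$ is also known [16]. We derive it in the form needed here.

**Lemma 2.** *We have $L(x)=\frac2{\pi^2}\int_0^\pi K(t)\cos(xt)\,dt$, where*

$$K(t)=(\pi-t)A(t)+WD(t),\qquad A(t)=\frac{\sinh W\cos t}{\sinh^2W+\sin^2t},\quad D(t)=\frac{\cosh W\sin t}{\sinh^2W+\sin^2t}.$$

*For $0\le t\le\pi/2$,*

$$K(\pi-t)\ge0,\qquad K(t)-K(\pi-t)=\pi A(t). \tag{9}$$

**Proof.** For odd $j$ and $v=x-j$ we have $2\cos^2(\pi x/2)=1-\cos\pi v$. Also

$$\frac{1-\cos\pi v}{v^2}=\int_0^\pi(\pi-t)\cos vt\,dt,\qquad\frac{1-\cos\pi v}v=\int_0^\pi\sin vt\,dt.$$

Insert these in (8) and combine the terms $j$ and $-j$. The integral formula then follows from the real and imaginary parts of the uniformly convergent series

$$2\sum_{j=1,3,5,\dots}e^{-jW}e^{ijt}=\frac1{\sinh(W-it)}=A(t)+iD(t).$$

Further, $K(\pi-t)=WD(t)-tA(t)$, which gives the identity in (9). This quantity is nonnegative because $W\cosh W\ge\sinh W$ and $\sin t\ge t\cos t\ge0$. □

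**Proof of Theorem 3.**

1. *Lower estimate.* Put $a_i=w_i/W\in[0,1]$ and $\chi(t)=\prod_i\cos a_it$, so that $\sum a_i^2=s$. By (8) and Lemma 2,

$$R(\mathbf w)\ge EL((\mathbf a,\mathbf y))=\frac2{\pi^2}\int_0^{\pi/2}\big[K(t)\chi(t)+K(\pi-t)\chi(\pi-t)\big]dt.$$

Let $0\le t<\pi/2$. Since $a_it\le a_i(\pi-t)\le\pi-a_it$, we have $|\cos a_i(\pi-t)|\le\cos a_it$. Hence $\chi(\pi-t)\ge-\chi(t)$.

The function $-\ln\cos t$ is a power series in $t^2$ with nonnegative coefficients and no constant term. Hence $\cos a_it\ge(\cos t)^{a_i^2}$ and $\chi(t)\ge\cos^st$. Using (9) and then (5), we get

$$R(\mathbf w)\ge\frac2\pi\int_0^{\pi/2}A(t)\chi(t)\,dt\ge\frac2\pi\int_0^{\pi/2}A(t)\cos^st\,dt=\frac{\Lambda(s+1,W)}{\cosh W}. \tag{10}$$

2. *Upper estimate.* Discard the channels of weight zero. For any positive $s_i$ with $\sum1/s_i=1$, Hölder's inequality applied to (3), together with (5), gives

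$$R(\mathbf w)\le\prod_i\Lambda(s_i,w_i)^{1/s_i}. \tag{11}$$

Take $s_i=|\mathbf w|^2/w_i^2\ge s$. Theorem 2 with $\sigma=|\mathbf w|$ gives $\Lambda(s_i,w_i)\le\Lambda(s,W)$ for each $i$. So $R(\mathbf w)\le\Lambda(s,W)$.

Lemma 1 now yields (7). The cases of equality follow from Theorem 1. □

The next theorem compares (7) with (2) and measures its width. Write $\Lambda_-(s,W)=\Lambda(s+1,W)/\cosh W$.

**Theorem 4.** *Let $s\ge1$. Then*

$$e^{-W\sqrt s}\le\Lambda_-(s,W)<\Lambda(s,W)<1,$$

*and the first inequality is strict for $s>1$. Moreover,*

$$\frac{\Lambda(s,W)}{\Lambda_-(s,W)}\le\frac{\gamma(s)}{\gamma(s+1)}\cosh W\le\frac2{\pi\sqrt{M(1-M)}}. \tag{12}$$

**Proof.** Since $A(t)$ is the derivative of $\arctan(\sin t/\sinh W)$, integration by parts in (10) and the substitution $u=\cos^st$ give

$$\Lambda_-(s,W)=\frac2\pi\int_0^1\arctan\frac{\sqrt{1-u^{2/s}}}{\sinh W}\,du.$$

For $s\ge1$ we have $1-u^{2/s}\ge(1-u^2)/s$ and $\sqrt s\sinh W\le\sinh(W\sqrt s)$, the latter strictly if $s>1$. Therefore $\Lambda_-(s,W)\ge\Lambda_-(1,W\sqrt s)$, strictly if $s>1$. The last quantity equals $e^{-W\sqrt s}$ by Theorem 1 with $n=1$. The inequalities $\Lambda_-<\Lambda<1$ follow from (5).

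The first inequality in (12) follows from (a). By log-convexity, $\gamma(s)/\gamma(s+1)\le\gamma(1)/\gamma(2)=4/\pi$, which gives the second. □

For fixed $M$ and $s\to\infty$, property (a) turns (7) into

$$\frac{2\sqrt{M(1-M)}}{2M-1}-o(1)\le\frac{\sqrt{2\pi s}}B\,P_{\rm err}\le\frac1{2M-1}+o(1).$$

A correction of order $s^{-1/2}$ to an exponential bound is familiar from large deviation theory; see, for example, [22]. Here both constants are exact, since majority systems of odd and of even size approach them.

## 5. Weighted voting with a given number of channels

We return to the form of (1), where the lower coefficient depends on $n$ and $M$, and the upper one on $n$ and $m$.

**Theorem 5.** *Let $m,M\in(\frac12,1)$, $w=\omega(m)$, $W=\omega(M)$, and let $N$ be the even one of the numbers $n$, $n+1$.*

1. *The minimum of $2P_{\rm err}/B$ over all systems with $\frac12\le p_i\le M$ is $\Lambda(N,W)/\cosh W$. It is attained when $N-1$ channels have $p_i=M$ and the remaining channel, if there is one, has $p_i=\frac12$.*

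2. *For $n\ge2$, the maximum of $2P_{\rm err}/B$ over all systems with $m\le p_i<1$ is $\Lambda(n,w)$ if $n$ is even, and*

$$\max\left\{\frac{\Lambda(n+1,w)}{\cosh w},\ \ 2\Lambda(n+1,w)-\Lambda(n-1,w)\right\} \tag{13}$$

*if $n$ is odd. It is attained at the weights $(w,\dots,w)$ or, when the second term in (13) is larger, at $(2w,w,\dots,w)$.*

The difficult cases are even $n$ in the first part and odd $n$ in the second. They need three combinatorial lemmas.

Identify the vertices of the $n$-cube with the subsets of $\{1,\dots,n\}$. The *neighbourhood* of a set of vertices consists of all vertices at Hamming distance at most one from it. In the *simplicial order*, $U$ precedes $V$ if $|U|<|V|$, or if $|U|=|V|$ and $\min(U\triangle V)\in U$. Harper's theorem [18] states that, among sets of a given cardinality, the initial segment of this order has a neighbourhood of least cardinality.

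Let

$$\Psi(j)=2^{-(n-1)}\sum_{0\le i<j}\binom{n-1}i$$

for integer $j$, and extend $\Psi$ linearly between consecutive integers. Then $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[n,\infty)$, and $\Psi$ increases strictly on $[0,n]$. Also $\Psi(x)+\Psi(n-x)=1$.

**Lemma 3.** *If a set of vertices has probability $\Psi(x)$, where $0<x\le n$, then its neighbourhood has probability at least $\Psi(x+1)$.*

**Proof.** By Harper's theorem we may take an initial segment. For $0\le j\le n-1$, let block $j$ consist of the sets $U$ with $|U\setminus\{1\}|=j$. It has probability $\Psi(j+1)-\Psi(j)$, and the simplicial order runs through blocks $0,1,\dots,n-1$ in turn.

Write $x=j+\theta$ with $0<\theta\le1$. The segment consists of all blocks before block $j$ and a fraction $\theta$ of block $j$. Its neighbourhood contains blocks $0,\dots,j$ entirely; for $j=0$ this holds because the segment contains the empty set. If $j<n-1$, the cube edges between blocks $j$ and $j+1$ form a biregular bipartite graph. Counting these edges shows that the neighbourhood also contains at least a fraction $\theta$ of block $j+1$. □

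For the next two lemmas let $n=2k+1\ge3$, and place the indices $1,\dots,n$ on a circle. An *arc* $I$ is a set of cyclically consecutive indices with $1\le|I|\le n-1$. There are $n$ arcs of each length. For $\mathbf a\in[1,\infty)^n$ put

$$x_I(\mathbf a)=\sum_{i\in I}a_i-\sum_{i\notin I}a_i,\qquad G(\mathbf a)=2e^{-w\sum a_i}+\frac1n\sum_I\binom n{|I|}e^{-w|x_I(\mathbf a)|}.$$

Let $\mathbf e=(1,\dots,1)$ and $\mathbf e'=(2,1,\dots,1)$.

**Lemma 4.** *The maximum of $G$ on $[1,\infty)^n$ is attained at $\mathbf e$ or at an integer vector with an even sum of coordinates.*

**Proof.** The hyperplanes $x_I=0$ cut $[1,\infty)^n$ into finitely many closed polyhedra that contain no lines. On each of them $G$ is convex and bounded, so it attains its maximum at a vertex. Let $\mathbf a$ be such a vertex. It is the *unique* solution of those equations $a_i=1$ and $x_I=0$ which it satisfies.

Write $\sum a_i=2\ell$ and extend $a_i$ periodically. Define $t_i$, $i\in\mathbb Z$, by $t_0=0$ and $t_i-t_{i-1}=a_i$. Then $t_{i+n}=t_i+2\ell$, and the equations take the forms

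$$t_i-t_{i-1}=1,\qquad t_j-t_i=\ell. \tag{14}$$

Suppose first that $\ell$ is an integer. Adding a small $\varepsilon$ to all noninteger $t_i$ preserves $t_0=0$, the periodicity, and every valid equation (14). By uniqueness there are no such $t_i$. So $\mathbf a$ is an integer vector with an even sum.

Now suppose that $\ell$ is not an integer, and let $T=\{t_i\}$. A *gap* of $T$, or of $T+\ell$, is a segment between consecutive points of that set. Form a graph on $T\cup(T+\ell)$ whose edges are the gaps of length one of either set. The shift by $\ell$ preserves this graph and permutes its components.

Assume that no component is fixed by a shift $r\ell$ with integer $r\ne0$. Choose one component $C$ in each orbit and move $C+r\ell$ by $r\varepsilon$, for every $r$. The moved points $t_i$ satisfy the periodicity condition and all previously valid equations (14), with $\ell+\varepsilon$ in place of $\ell$. Their differences give a second solution, which contradicts uniqueness.

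Hence some component $C$ is unbounded in both directions. It is then a coset of $\mathbb Z$, and its edges cover the line. The component $C+\ell$ is a different coset, and its edges also cover the line. So each point outside $T\cup(T+\ell)$ lies in two distinct edges. It lies in only one gap of $T$ and one gap of $T+\ell$, so both gaps have length one. Therefore $\mathbf a=\mathbf e$. □

**Lemma 5.** *If $\mathbf a$ is a vector of positive integers with an even sum, then $G(\mathbf a)\le G(\mathbf e')$.*

**Proof.** Let $\sum a_i=2\ell\ge n+1$. The partial sums $t_i$ form an $n$-element subset $T$ of the cyclic group $\mathbb Z_{2\ell}$. Arcs correspond to pairs $(t,t+d)$ of elements of $T$ with $1\le d\le2\ell-1$, and then $x_I=2(d-\ell)$. We first show that for every integer $r\ge0$,

$$\operatorname{card}\{I:|x_I|\le2r\}\le(2r+1)(n-1). \tag{15}$$

There are $n(n-1)$ arcs in all, so we may assume $r<k$. The left side of (15) then equals

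$$\sum_{d=\ell-r}^{\ell+r}(n-\Delta(d)),\qquad\Delta(d)=\operatorname{card}\{t\in T:t+d\notin T\}.$$

Let $H=\{d:T+d=T\}$. The order of this subgroup divides $n$, so it is odd. For $d\notin H$, the set counted by $\Delta(d)$ is a nonempty union of cosets of $H$, whence $\Delta(d)\ge|H|$. If $H$ is trivial, (15) follows.

Otherwise $|H|\ge3$. The element $\ell$ has order two, so $\ell\notin H$. Since $T\ne\mathbb Z_{2\ell}$, we have $1\notin H$, so no two consecutive values of $d$ lie in $H$. Thus at least $\max(r,1)$ values of $d$ in the sum lie outside $H$. This gives $\sum\Delta(d)\ge3\max(r,1)\ge2r+1$ and proves (15).

For $1\le q\le k$, let $Q_{\mathbf a}(r,q)$ count the arcs with $|x_I(\mathbf a)|\le2r$ and $\big|2|I|-n\big|\le2q-1$. By (15),

$$Q_{\mathbf a}(r,q)\le\min\{(2r+1)(n-1),\ 2qn\}.$$

Now consider $\mathbf e'$ and the $2n$ arcs with $\big|2|I|-n\big|=2j+1$, where $0\le j<k$. We have $|x_I|=2j$ for the $k-j$ arcs of length $k-j$ that contain the index $1$, and for their complements. For the other arcs $|x_I|=2j+2$. Hence $Q_{\mathbf e'}(r,q)=2qn$ if $r\ge q$, and

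$$Q_{\mathbf e'}(r,q)=2rn+2(k-r)=(2r+1)(n-1)\quad\text{if }r<q.$$

In both cases $Q_{\mathbf a}(r,q)\le Q_{\mathbf e'}(r,q)$.

The factor $\binom n{|I|}$ is a positive decreasing function of $\big|2|I|-n\big|$. The factor $e^{-w|x_I|}$ decreases to zero as a function of the even integer $|x_I|$. So the sum over arcs in $G$ is a linear combination of the numbers $Q(r,q)$, with nonnegative coefficients that do not depend on the vector. Finally, the first term of $G(\mathbf a)$ is at most that of $G(\mathbf e')$, because $2\ell\ge n+1$. □

**Proof of Theorem 5.** The stated systems give the stated values, by Theorem 1. For $(2w,w,\dots,w)$ we use (3), (5) and the identity $\cos2x\cos^{n-1}x=2\cos^{n+1}x-\cos^{n-1}x$. It remains to prove the inequalities.

1. *The minimum.* Adding a channel of weight zero if necessary, we may assume $n=N=2k$. Put

$$X=(\mathbf w,\mathbf y)/W,\qquad Y=y_1+\dots+y_{n-1},$$

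and let $\alpha(t)=\Pr\{X<-t\}=\Pr\{X>t\}$ and $\beta(t)=\Pr\{Y<-t\}$. We have $Ee^{-W|X|}=1-2W\int_0^\infty e^{-Wt}\alpha(t)\,dt$, and similarly for $Y$. So we must show that

$$\int_0^\infty e^{-Wt}(\alpha(t)-\beta(t))\,dt\le0. \tag{16}$$

The neighbourhood of $\{X<c\}$ is contained in $\{X<c+2\}$. Therefore, for any real $x<n$,

$$\Pr\{X<c+2\}\le\Psi(x)\ \Longrightarrow\ \Pr\{X<c\}\le\Psi(x-1). \tag{17}$$

Indeed, otherwise $\Pr\{X<c\}=\Psi(x')$ with $\max(x-1,0)<x'\le n$. Lemma 3 would then give $\Pr\{X<c+2\}\ge\Psi(x'+1)>\Psi(x)$.

Fix $t\in(0,1)$. We claim that for some $\theta\in[0,1]$,

$$\alpha(t)\le\Psi(k-\theta),\qquad\alpha(2-t)\le\Psi(k-1+\theta). \tag{18}$$

By symmetry, $\alpha(t)$ and $\alpha(2-t)$ are at most $\frac12=\Psi(k)$. If $\alpha(t)\le\Psi(k-1)$, take $\theta=1$. Otherwise $\alpha(t)=\Psi(k-\theta)$ with $0\le\theta<1$. Lemma 3 then gives $\Pr\{X<2-t\}\ge\Psi(k+1-\theta)$, so

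$$\alpha(2-t)\le1-\Psi(k+1-\theta)=\Psi(k-1+\theta).$$

This proves (18).

For integer $j\ge0$, direct counting gives $\beta(2j+t)=\Psi(k-j)$ and $\beta(2j+2-t)=\Psi(k-j-1)$. Put $\delta_j=\Psi(k-j)-\Psi(k-j-1)\ge0$. Apply (17) to (18) $j$ times, and use the linearity of $\Psi$ on $[k-j-1,k-j]$. We obtain

$$\alpha(2j+t)-\beta(2j+t)\le-\theta\delta_j,\qquad\alpha(2j+2-t)-\beta(2j+2-t)\le\theta\delta_j.$$

Since $2j+t<2j+2-t$, the values of the integrand in (16) at these two points have a nonpositive sum. Integrating over $t\in(0,1)$ and summing over $j$ proves (16).

2. *The maximum.* For even $n$, apply (11) with all $s_i=n$. By (b), $\Lambda(n,w_i)\le\Lambda(n,w)$, and the estimate follows.

For odd $n$ put $\mathbf a=\mathbf w/w\in[1,\infty)^n$. A uniformly random permutation sends an arc to a uniformly random subset of the same size. Hence the average of $G$ over all permutations of the coordinates of $\mathbf a$ equals $2^nR(\mathbf w)$; the first term of $G$ accounts for the empty and the full subsets. By Lemmas 4 and 5,

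$$2^nR(\mathbf w)\le\max\{G(\mathbf e),G(\mathbf e')\}.$$

Every rearrangement of $\mathbf e$ or $\mathbf e'$ is a cyclic shift of it, and cyclic shifts preserve $G$. Thus $G(\mathbf e)=2^nR(w\mathbf e)$ and $G(\mathbf e')=2^nR(w\mathbf e')$, which gives (13). □

Both terms of (13) are needed for every odd $n\ge3$. By (6) and the identity $(n+1)\gamma(n+1)=n\gamma(n-1)$, as $w\to0$ they equal

$$1-n\gamma(n-1)w+o(w)\quad\text{and}\quad1-(n+1)\gamma(n-1)w+o(w),$$

so the first is larger. As $w\to\infty$, the first tends to zero, while the second tends to the positive probability of a tie for the weights $\mathbf e'$. That $\mathbf e'$ maximizes the probability of a tie already follows from Bollobás's theorem on Sperner families closed under complements [23].

If the factors in front of the binomial coefficient are required not to depend on $n$, estimate (1) takes the following final form.

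**Corollary.** *If $\frac12<m\le p_i\le M<1$, then*

$$\sqrt{\frac{1-M}M}\binom n{[n/2]}\prod_{i=1}^n\sqrt{p_i(1-p_i)}\le P_{\rm err}\le\frac1{2(2m-1)}\binom n{[n/2]}\prod_{i=1}^n\sqrt{p_i(1-p_i)}.$$

*Both factors are strictly better than those in (1), and neither can be replaced by a better function of $m$ and $M$.*

**Proof.** The binomial coefficient times the product equals $\gamma(N)B$. By (a),

$$J(N,W)\ge J(2,W)=2e^{-W}\cosh W.$$

So the first part of Theorem 5 gives $P_{\rm err}\ge e^{-W}\gamma(N)B$. This is the left inequality, and it is an equality for $n=1$, $p_1=M$.

Since $\Lambda$ decreases in $s$, the second part of Theorem 5 gives $R(\mathbf w)\le\Lambda(N,w)$. This also holds for $n=1$, when $R\le e^{-w}\le\Lambda(2,w)$. By (a), $\Lambda(N,w)\le\gamma(N)/(2m-1)$, which is the right inequality. It is asymptotically attained for $p_1=\dots=p_n=m$ and even $n\to\infty$. □

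## 6. Numerical example

The bounds in (7) are easily evaluated from the series

$$J(s,W)=\sum_{j=0}^\infty\binom{2j}j\big(M(1-M)\big)^j\frac s{s+2j},$$

obtained by expanding the integrand in (4).

Consider ten channels with $p_i=4/5$ and forty with $p_i=2/3$. Here $n=50$, $W=\ln2$ and $s=20$. The estimates of $2P_{\rm err}/B$, rounded outwards, are as follows.

| Estimate | Lower | Upper |
|---|---|---|
| Zuev–Ivanov (1) | 0.056 | 0.450 |
| Kontorovich–Avital (2) | 0.045 | 1 |
| Theorem 3 | 0.214 | 0.274 |

If one more channel is added and its $p_i$ tends to $\frac12$, the upper estimate in the first row tends to infinity. The last row is unchanged in the limit.

## 7. Conclusions

After division by $B$, the error probability of an optimal weighted vote lies between the odd and the even interpolations of the majority rule, taken with $s$ channels of the best quality (Theorem 3). This determines it within a factor that depends only on the best channel (Theorem 4). When the actual number of channels is prescribed, the extremal systems consist of identical channels with at most one exception, whose weight is zero or doubled (Theorem 5).

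Two finer questions are not settled here. One is the exact range of $P_{\rm err}/B$ for each real $s$. The other is its exact range for fixed $n$ when the restrictions $p_i\ge m$ and $p_i\le M$ are imposed together, since the exceptional channel may then be inadmissible.
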